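# BEST-CASE STEADY-STATE PERFORMANCE OF THE HYPERSLAB PROJECTION ALGORITHM IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how small the steady-state excess mean-square error (EMSE) of the *hyperslab projection algorithm (HSPA)* can be. The noise is white Gaussian with variance $\sigma^2$ and independent of the input. The input is arbitrary, except that its norm and inverse norm have bounded second moments. An entropy balance gives a lower bound for every filter length, stepsize $\mu\in(0,2)$, and threshold $\rho$. An explicit stationary white input attains this bound within a constant factor when $\mu$ is bounded away from 1 and 2. For fixed $\mu\ne1$ and large $\rho/\sigma$, the least EMSE has order $\sigma^2(\rho/\sigma)^3e^{-\rho^2/2\sigma^2}$, whereas the formulas of Takahashi and Yamada predict at least order $\sigma^4/\rho^2$. For $\mu=1$, the same order holds for one tap, and holds up to a factor $\ln(\rho/\sigma)$ for longer filters.

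***Index Terms***— Adaptive filters, steady-state performance, hyperslab, lower bound, entropy

## 1. INTRODUCTION

HSPA moves its weight vector only when the output error exceeds a threshold $\rho$. It contains the *normalized least mean square (NLMS)* algorithm and the *set-membership NLMS (SM-NLMS)* algorithm [3]. Takahashi and Yamada [1, 2] derived formulas for its EMSE from the energy conservation relation [4], and Lima and Diniz [5] treated the affine projection counterpart. Such formulas rest on statistical approximations. In [1], the a priori error is taken to be Gaussian and is decoupled from the input norm. Deterministic robustness results [6] avoid these approximations, but bound the error only from above.

Both formulas of [1] predict that, whatever the input, enlarging $\rho$ reduces the EMSE no faster than $\rho^{-2}$. In this paper, we determine how far below this prediction the true EMSE can lie, assuming only independent white Gaussian noise and a moment condition on the input. For bounded $\rho/\sigma$, the EMSE is always at least of order $\mu\sigma^2$. For large $\rho/\sigma$, it can be exponentially smaller than predicted, and its least value is not monotone in the stepsize. Our bounds match up to constants for all filter lengths and thresholds, provided that $\mu$ stays away from 1 and 2. Near $\mu=1$, they differ by at most a factor logarithmic in $\rho/\sigma$.

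The lower bound comes from balancing the differential entropy of the weight error instead of its energy. Noise samples that exceed the threshold inject entropy, and only updates can remove it. Entropy balances are familiar from data-rate theorems and Bode-type inequalities [7, 8], and Fang and Zhu [9] used entropy to bound the increments of recursive algorithms. The matching input has bursts whose heights follow the ruler sequence $0,1,0,2,0,1,0,3,\dots$. This is the binary-counter schedule that Bentley and Saxe [10] used for data structures.

## 2. PRELIMINARIES

### 2.1. Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $(x)_+:=\max\{x,0\}$. For a random variable $Y$, put $\|Y\|_2:=(\mathrm EY^2)^{1/2}$. Differential entropy, discrete entropy, and mutual information are denoted by $h$, $H$, and $I$, in nats. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. We write $a\asymp b$ if $cb\le a\le Cb$.

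### 2.2. Data Model and Algorithm

We observe $d_i=\boldsymbol u_i^t\boldsymbol w^{\rm o}+v_i$ for $i\ge0$, where $\boldsymbol w^{\rm o}\in\mathbb R^N$ is fixed. Let $\rho\ge0$, $\mu\in(0,2)$, and $g(x):=\operatorname{sgn}(x)(|x|-\rho)_+$.

**Algorithm 1 (HSPA [1]).** Starting from any fixed $\boldsymbol w_0$, set
$$\boldsymbol w_{i+1}=\boldsymbol w_i+\mu\,g(d_i-\boldsymbol u_i^t\boldsymbol w_i)\frac{\boldsymbol u_i}{\|\boldsymbol u_i\|^2}.$$

NLMS is the case $\rho=0$, and SM-NLMS is the case $\mu=1$. With $\widetilde{\boldsymbol w}_i:=\boldsymbol w^{\rm o}-\boldsymbol w_i$ and $e_i^{\rm a}:=\boldsymbol u_i^t\widetilde{\boldsymbol w}_i$, define
$$\mathsf{EMSE}:=\liminf_{n\to\infty}\frac1n\sum_{i<n}\mathrm E|e_i^{\rm a}|^2 .$$
This equals the usual $\lim_i\mathrm E|e_i^{\rm a}|^2$ whenever that limit exists. Table 1 lists our assumptions. The input may be dependent and nonstationary.

**Table 1.** Assumptions.

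| | |
|---|---|
| (a) | The noise $\{v_i\}$ is i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of $\{\boldsymbol u_i\}$. |
| (b) | $\sup_i\mathrm E\big[\lVert\boldsymbol u_i\rVert^2+\lVert\boldsymbol u_i\rVert^{-2}\big]<\infty$. |

The results are expressed through
$$R:=1+\rho/\sigma,\qquad p:=\Pr(|v_i|>\rho),\qquad\kappa:=R^4p,$$
$$M:=\min\Big\{\mu,\ \sqrt{\mu\kappa},\ \frac\kappa\mu\ln\Big(e+\frac{\mu^3}\kappa\Big)\Big\},\qquad \lambda:=1+\ln\min\Big\{R,\frac1{|1-\mu|}\Big\},$$
where $1/0=\infty$. By rescaling, we take $\sigma=1$ in all derivations.

### 2.3. Elementary Estimates

Let $v$ be standard Gaussian with density $\phi$, and put
$$D:=\big||v|-\rho\big|,\quad s:=\mathrm Eg(v)^2,\quad q(y):=\Pr(|y+v|>\rho),\quad\psi(y):=p+y^2/R^2.$$
The standard bounds
$$\frac{1+x}2\le\frac{\phi(x)}{\Pr(v>x)}\le1+x,\qquad x\ge0,\tag{1}$$
give $p\asymp R^{-1}e^{-\rho^2/2}$ and, on integration, $\Pr(|v|>\rho+x)\le pe^{-Rx/2}$. They also give
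$$\phi(\rho)\le Rp/2,\qquad\Pr(|v|>\rho+1/R)\ge e^{-2}p,\qquad s\le8p/R^2.\tag{2}$$

Moreover, for every $y\in\mathbb R$,
$$\mathrm E\ln(1+y^2/D^2)\le C\psi(y),\qquad p\le q(y)\le C\psi(y).\tag{3}$$
To see this, put $\bar D:=\max\{D,1/R\}$, so that
$$\ln(1+y^2/D^2)\le y^2/\bar D^2+2\ln(\bar D/D).$$
Where $D<1/R$, the density of $|v|$ is at most $2e\phi(\rho)\le eRp$. Hence $\mathrm E\ln(\bar D/D)\le Cp$. Also $\mathrm E\bar D^{-2}\le C/R^2$. This is immediate for $\rho\le1$, and otherwise follows from $\mathrm E\bar D^{-2}\le4/\rho^2+R^2\Pr(|v|>\rho/2)$. Finally, $q$ is even and nondecreasing in $|y|$, with $q(0)=p$ and $q(y)\le p+\Pr(D\le|y|)$. Markov's inequality completes (3).

Now consider one iteration with regressor $\boldsymbol u$, taking the weight error from $\boldsymbol w$ to $\boldsymbol w'$. The component orthogonal to $\boldsymbol u$ is unchanged, and $y:=\boldsymbol u^t\boldsymbol w$ becomes
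$$y':=\boldsymbol u^t\boldsymbol w'=y-\mu g(y+v).$$
Put $\gamma:=\mu(2-\mu)$. Two values driven by the same noise satisfy $y_1'-y_2'=(1-\mu\theta)(y_1-y_2)$, where $\theta\in[0,1]$ is a secant slope of $g$. The mean of $\theta$ is an average of $q$, so it is at least $p$. Since $(1-\mu\theta)^2\le1-\gamma\theta$,
$$|y_1'-y_2'|\le|y_1-y_2|,\qquad\mathrm E|y_1'-y_2'|^2\le(1-\gamma p)|y_1-y_2|^2.\tag{4}$$
Taking $y_2=0$ gives
$$y'=(1-\mu\theta)y-\mu g(v).\tag{5}$$

The function $m(y):=\mathrm Eg(y+v)$ is odd and has derivative $q$. Thus $m$ is convex on $[0,\infty)$ and $y\,m(y)\ge py^2$. Convexity yields $\mathrm Eg(y+v)^2=s+2\int_0^ym\le s+y\,m(y)$, and therefore
$$\mathrm E|y'|^2\le(1-\gamma p)y^2+\mu^2s.\tag{6}$$

## 3. BEST-CASE PERFORMANCE ANALYSIS

We use three standard facts; see [11] for the first two and [12] for the third.

- **(F1)** For probability measures $P,Q$ and bounded $f$, $\mathrm{KL}(P\|Q)\ge\mathrm E_Pf-\ln\mathrm E_Qe^f$ (Donsker–Varadhan).
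- **(F2)** For a uniform random sign $S$, Pinsker's and the Cauchy–Schwarz inequalities give $I(S;Y)\ge\frac12\mathrm E\big(\mathrm E[S|Y]\big)^2\ge(\mathrm E[SY])^2/(2\mathrm EY^2)$.
- **(F3)** Affine images of log-concave laws are log-concave, and a log-concave real variable satisfies $\mathrm EY^4\le C(\mathrm EY^2)^2$ (Prékopa, Borell).

### 3.1. Entropy Change in One Iteration

Fix $\boldsymbol u\ne\boldsymbol0$. Let $\boldsymbol w$ be independent of $v$, with finite entropy and finite second moment. If $\mu>1/2$, assume also that $\boldsymbol w$ is log-concave. Define
$$B:=\operatorname{sgn}g(y+v)\in\{-1,0,1\},\qquad Z:=\begin{cases}0&\text{if }\mu\le1/2,\\B&\text{if }\mu>1/2,\end{cases}$$
$$\tau:=\|y\|_2,\qquad\omega:=\frac{\mu}{R\tau},\qquad\ell:=\ln(1+\omega^2),\qquad\bar q:=\Pr(B\ne0).$$
By (3), $\bar q\le C\psi(\tau)$. We prove in five steps that
$$h(\boldsymbol w'|Z)-h(\boldsymbol w)\ge cp\ell-C\mu\lambda\psi(\tau).\tag{7}$$

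*Step 1: the cost of conditioning.* Since $Z$ is a function of $(\boldsymbol w,v)$,
$$h(\boldsymbol w|Z)\ge h(\boldsymbol w|v,Z)=h(\boldsymbol w)-H(Z|v).\tag{8}$$
Let $\mu>1/2$. Given $v$, the variable $B$ equals $\operatorname{sgn}g(v)$ unless $|y|\ge D$. By (F3), this exception has probability at most $\min\{1,C\tau^4/D^4\}$. A three-valued variable that takes one value with probability $1-\alpha$ has entropy at most $C\sqrt\alpha$. Hence (3) gives
$$H(Z|v)\le C\,\mathrm E\min\{1,\tau^2/D^2\}\le C\psi(\tau).\tag{9}$$

*Step 2: the balance for $\mu\ne1$.* Given $(v,Z)$, the map $\boldsymbol w\mapsto\boldsymbol w'$ is injective and piecewise affine. Its absolute Jacobian is $|1-\mu|$ where $B\neq0$, and 1 elsewhere. A change of variables and (8) give
$$h(\boldsymbol w'|Z)-h(\boldsymbol w)=I(v;\boldsymbol w'|Z)-H(Z|v)+\bar q\ln|1-\mu|.\tag{10}$$

*Step 3: the injected information.* Let $P$ be the law of $(v,\boldsymbol w',Z)$. Let $Q$ have the same $(v,Z)$ and $(\boldsymbol w',Z)$ marginals, with $v$ and $\boldsymbol w'$ conditionally independent given $Z$. Consider the event
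$$\mathcal A:=\{|v|>\rho,\ |y'+\mu g(v)|\le2\tau\}.$$
By (5) and Chebyshev's inequality, $P(\mathcal A)\ge3p/4$. For fixed $y'$, the values of $v$ allowed by $\mathcal A$ form a set of length at most $4\tau/\mu$, on which $\phi\le\phi(\rho)$. Summing over the at most three values of $Z$ gives $Q(\mathcal A)\le12\phi(\rho)\tau/\mu\le6p/\omega$. Applying (F1) to $f=\ln(1+\omega)\mathbf 1_{\mathcal A}$, we get
$$I(v;\boldsymbol w'|Z)\ge\tfrac34p\ln(1+\omega)-6p\ge\tfrac38p\ell-6p.\tag{11}$$
For $\mu>1/2$ with $\mu\ne1$, (9)–(11) prove (7) with $1-\ln|1-\mu|$ in place of $\lambda$.

*Step 4: the case $\mu\le1/2$.* Here the term $-6p$ must be removed. Put $S:=\operatorname{sgn}v$ and condition on $|v|=x>\rho+1/R$. Since $g(z)\ge z-\rho$ for all $z$,
$$-\mathrm E[Sy']=\tfrac\mu2\,\mathrm E[g(x+y)+g(x-y)]\ge\mu g(x).$$
Also $\|y'\|_2\le\tau+\mu g(x)$ by (5), and $g(x)\ge1/R$. Thus (F2) and (2) give
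$$I(v;\boldsymbol w')\ge I\big(S;y'\,\big|\,|v|\big)\ge\frac p{2e^2}\Big(\frac\omega{1+\omega}\Big)^2.$$
Using this when $\ell\le32$ and (11) otherwise, we find $I(v;\boldsymbol w')\ge cp\ell$. Since $Z$ is constant, (10) yields
$$h(\boldsymbol w')-h(\boldsymbol w)\ge cp\ell-2\mu\bar q,$$
which proves (7) in this case.

*Step 5: a bound that remains finite at $\mu=1$.* Let $\mu>1/2$. On $\{B=b\}$ with $b=\pm1$, the map $(\boldsymbol w,v)\mapsto(\boldsymbol w',y)$ is affine with absolute Jacobian $\mu$. By subadditivity of entropy,
$$h(\boldsymbol w'|B=b)\ge h(\boldsymbol w|B=b)+h(v|\boldsymbol w,B=b)+\ln\mu-h(y|B=b).$$
Given $\boldsymbol w$ and $B=b$, the noise is a Gaussian conditioned on $bv>\rho-by$. By (1), its density is at most $R+|y|$. Also $h(y|B=b)\le-\mathrm E[\ln f(y)|B=b]$ for every probability density $f$. Since $\boldsymbol w'=\boldsymbol w$ on $\{B=0\}$,
$$h(\boldsymbol w'|B)\ge h(\boldsymbol w|B)+\mathrm E\Big[\mathbf 1_{B\ne0}\ln\frac{\mu f(y)}{R+|y|}\Big].\tag{12}$$
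Choose $f(y)=\dfrac R{4(R+|y|)^2}+\dfrac{\mathbf 1_{|y|\le2\tau}}{8\tau}$. Then
$$\frac{\mu f(y)}{R+|y|}\ge\frac{1+(\omega/4)\mathbf 1_{|y|\le2\tau}}{8R^2(1+|y|/R)^3}.$$
Because $q\ge p$, we have $\Pr(B\ne0,|y|\le2\tau)\ge3p/4$. Also $\ln(1+\omega/4)\ge\ell/8$ and $\ln(1+|y|/R)\le1+y^2/R^2$. The expectation in (12) is therefore at least
$$\tfrac3{32}p\ell-\bar q\big(3+\ln(8R^2)\big)-3\tau^2/R^2.$$
With (8) and (9), this proves (7) with $1+\ln R$ in place of $\lambda$. Taking the better of Steps 3 and 5 completes the proof of (7).

### 3.2. Lower Bound for Arbitrary Inputs

We may assume that the EMSE is finite. Add to $\widetilde{\boldsymbol w}_0$ an independent $\mathcal N(\boldsymbol0,\eta^2\boldsymbol I)$ vector. By (4), the distance between the perturbed and original trajectories never increases. By (b), each $\|e_i^{\rm a}\|_2$ then changes by $O(\eta)$, uniformly in $i$. It suffices to prove a bound independent of $\eta$ for the perturbed filter.

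Condition on the input sequence and on $Z_0,\dots,Z_{i-1}$, where $Z_j$ is the variable $Z$ of iteration $j$. If $\mu>1/2$, this restricts the Gaussian vector $(\widetilde{\boldsymbol w}_0,v_0,\dots,v_{i-1})$ to a convex polyhedron on which $\widetilde{\boldsymbol w}_i$ is an affine function of it. By (F3), $\widetilde{\boldsymbol w}_i$ is conditionally log-concave. Thus (7) applies at every iteration, and it shows inductively that the conditional entropies are finite.

Let $\tau_i^2$ be the conditional second moment of $e_i^{\rm a}$. The right side of (7) is $\Gamma(\tau_i^2)$, where
$$\Gamma(\varepsilon):=cp\ln\Big(1+\frac{\mu^2}{R^2\varepsilon}\Big)-C\mu\lambda\Big(p+\frac\varepsilon{R^2}\Big)$$
is convex and decreasing. We sum (7), bound the final entropy by that of a Gaussian, and apply Jensen's inequality:
$$n\,\Gamma\Big(\frac1n\sum_{i<n}\mathrm E|e_i^{\rm a}|^2\Big)\le\frac N2\ln\Big(\frac{2\pi e}N\,\mathrm E\|\widetilde{\boldsymbol w}_n\|^2\Big)-h(\widetilde{\boldsymbol w}_0).$$
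By (6) and (b),
$$\mathrm E\|\widetilde{\boldsymbol w}_n\|^2\le\mathrm E\|\widetilde{\boldsymbol w}_0\|^2+\mu^2s\sum_{i<n}\mathrm E\|\boldsymbol u_i\|^{-2}=O(n).$$
Dividing by $n$ shows that $\mathsf{EMSE}>0$ and $\Gamma(\mathsf{EMSE})\le0$. With $\chi:=R^2\,\mathsf{EMSE}$ and $\Lambda:=C\lambda\ge1$, it follows that
$$\kappa\ln(1+\mu^2/\chi)\le\Lambda\mu\max\{\kappa,\chi\}.\tag{13}$$

When $N=1$ and $\mu=1$, (13) also holds with $\lambda$ replaced by 1. Indeed, an update gives $|y'|=|B\rho-v|\ge D$, and
$$\ln(D/|y|)=\tfrac12\ln(1+D^2/y^2)-\tfrac12\ln(1+y^2/D^2).$$
An update with $D>1/R$ occurs whenever $v$ has the sign of $y$ and $|v|>\rho+1/R$. For fixed $y\ne0$, (2) and (3) therefore give
$$\mathrm E\ln|y'/y|\ge cp\ln\big(1+(Ry)^{-2}\big)-C\psi(y).$$
Since $y'/y=\widetilde w_{i+1}/\widetilde w_i$, the summation above applies with $\mathrm E\ln|\widetilde w_i|$ in place of the entropy.

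It remains to deduce $\chi\ge cM/\lambda$ from (13). This is clear if $\chi\ge\sqrt{\mu\kappa}$. Otherwise there are three cases.

1. Let $\chi\le\kappa$. Then $\chi\ge\mu^2/(e^{\Lambda\mu}-1)\ge2\mu e^{-2\Lambda}$. If $\lambda\le2$, this is at least $c\mu\ge cM$. If $\lambda>2$, then $\mu>1/2$ and $\chi\ge(eR)^{-C}$. Since $M\le\sqrt{2\kappa}$ decays faster than every power of $R$, again $\chi\ge cM$.
2. Let $\chi>\kappa$ and $\chi\ge\mu^2$. The logarithm in (13) is at least $\mu^2/(2\chi)$, so $\chi\ge\sqrt{\mu\kappa/(2\Lambda)}\ge M/(2\Lambda)$.
3. Let $\kappa<\chi<\mu^2$. Then $\mu^2/\chi\ge\max\{1,\sqrt{\mu^3/\kappa}\}$, so $(1+\mu^2/\chi)^2\ge e+\mu^3/\kappa$. Now (13) gives $\chi\ge M/(2\Lambda)$.

We have proved the following.

**Theorem 1.** *There is an absolute constant $c>0$ such that, under* (a) *and* (b)*, for all $N\ge1$, $\rho\ge0$, $\mu\in(0,2)$, and $\boldsymbol w_0$,*
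$$\mathsf{EMSE}\ge\frac c\lambda\cdot\frac{\sigma^2M}{R^2}.$$
*If $N=1$ and $\mu=1$, the factor $\lambda$ can be replaced by 1.*

### 3.3. A Matching Input

In this subsection, $\mu\le2-\delta$ and constants may depend on $\delta>0$.

*Reduction to one tap.* Let $\{a_n\}_{n\in\mathbb Z}$ be a periodic sequence of positive amplitudes. Set $u_{Nn}=\pm a_n$ with independent uniform signs, and set all other samples to zero. Delay this signal by an independent integer, uniform over one period of $|u_i|$. The result is stationary, zero-mean, and uncorrelated.

The regressor $\boldsymbol u_i=(u_i,\dots,u_{i-N+1})^t$ has exactly one nonzero entry, so (b) holds. After the signs are absorbed into the noise, each coordinate of the weight error obeys
$$x_{n+1}=x_n-\mu\,g(a_nx_n+v_n)/a_n,\tag{14}$$
with its own i.i.d. noise samples and with a priori error $\pm y_n$, where $y_n:=a_nx_n$.

By (4), each step of (14) is a strict contraction in the quadratic Wasserstein distance. The law of $x_n$ thus approaches a periodic regime that does not depend on the initial value or starting time. Owing to the random delay, $\mathrm E\|\widetilde{\boldsymbol w}_i\|^2$ and $\mathrm E|e_i^{\rm a}|^2$ converge, the latter to the long-run average of $\mathrm Ey_n^2$. We may compute this average with $x_0=0$.

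If $\mu\le\kappa$, take $a_n\equiv1$. Then (6) and (2) give $\mathsf{EMSE}\le\mu^2s/(\gamma p)\le C\mu/R^2$, and $M\ge\mu/2$. From now on, let $\mu>\kappa$.

*The amplitudes.* A burst of large amplitude shrinks whatever weight error the noise has caused. Its cost is small if the noise is unlikely to have exceeded $\rho$ since the last stronger burst. We therefore arrange bursts on many scales. Put
$$\beta:=\frac\kappa{\mu^3},\qquad T:=\Big\lceil\frac{\min\{\beta,\sqrt\beta\}}p\Big\rceil,\qquad t:=pT,\qquad L:=\Big\lceil\frac{48}\gamma\Big\rceil.$$
Let $K$ be the least nonnegative integer with $2^Kt\ge1$. For $0\le k\le K$, put
$$\pi_k:=\min\{1,2^kt\},\qquad r_k:=2^{-k}\frac\mu R\sqrt{\max\{1,t\}}.$$
A *quiet segment* consists of $T$ steps of amplitude 1. A *stage $k$* consists of $L$ steps of amplitude $2R/r_k$. One period has $2^K$ blocks. Block $j$, for $1\le j\le2^K$, is a quiet segment followed by stages $0,1,\dots,\nu(j)$, where $2^{\nu(j)}$ is the largest power of 2 dividing $j$.

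Since $\kappa<\mu<2$, we have $\min\{\beta,\sqrt\beta\}/p\ge R^4/(4\mu)\ge1/8$. Hence
$$\min\{\beta,\sqrt\beta\}\le t\le9\min\{\beta,\sqrt\beta\}.\tag{15}$$
Also $K\le1+\log_2(1/p)\le CR^2$, so $(K+1)L\le CT$. Every block thus has between $T$ and $CT$ steps. We also note that
$$p\le\pi_0,\qquad\mu^2sT\le8r_0^2\pi_0=\frac{8\mu^2t}{R^2},\qquad r_{k+1}\sqrt{\pi_{k+1}}\le\frac{r_k\sqrt{\pi_k}}{\sqrt2}.\tag{16}$$

*The effect of one stage.* Put $X_k:=(|x|/r_k-1)_+$. During stage $k$, this equals $(|y|/(2R)-1)_+$. By (5),
$$X_k'\le|1-\mu\theta|X_k+\mu|g(v)|/(2R).$$
If $|y|>2R$ and $v$ has the sign of $y$, then $\theta\ge1-\rho/|y|\ge1/2$, and so $|1-\mu\theta|\le1-\gamma/4$. The signs agree with conditional probability $1/2$, and $|1-\mu\theta|\le1$ always. Hence
$$\|X_k'\|_2\le(1-\gamma/16)\|X_k\|_2+\mu\sqrt s.$$
Iterating $L$ times gives
$$\|X_k^{\rm end}\|_2\le\tfrac1{16}\|X_k^{\rm start}\|_2+C_0\sqrt p.\tag{17}$$

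*Induction over the stages.* We claim that, for a suitable $C_1$, every stage $k$ ends with
$$\|X_k\|_2\le C_1\sqrt{\pi_k}.\tag{18}$$
Suppose that this holds for all stages so far, and that a stage $k$ has just ended. For $k\le j\le K$, let $X_j^*$ be the value of $X_j$ at the end of the latest stage $j$. Let $\mathcal E_j$ be the event that some noise sample has satisfied $|v|>\rho$ since then. If no stage $j$ has occurred, use time 0 instead. The event $\mathcal E_k$ is empty, and we let $\mathcal E_{K+1}$ be the sure event.

Stage $j$ recurs every $2^j$ blocks, and $\pi_K=1$. A union bound therefore gives $\Pr(\mathcal E_{j+1})\le C_2^2\pi_j$ for $k\le j\le K$, with $C_2$ independent of $C_1$.

By (5), $|x|$ cannot increase at a step with $|v|\le\rho$. There is always a $j\in[k,K]$ for which $\mathcal E_j$ fails and $\mathcal E_{j+1}$ holds, and for that $j$ we have $|x|\le r_j(1+X_j^*)$. Consequently,
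$$|x|\le\sum_{j=k}^Kr_j\big(\mathbf 1_{\mathcal E_{j+1}}+X_j^*\big).$$
By (16) and the induction hypothesis, $\|x\|_2\le4(C_1+C_2)r_k\sqrt{\pi_k}$.

The next stage $k'$ is either stage $k+1$, which starts at once, or stage 0, which starts after a quiet segment. In both cases, (6) and (16) show that it starts with
$$\|x\|_2\le\big(8(C_1+C_2)+3\big)r_{k'}\sqrt{\pi_{k'}}.\tag{19}$$
For $k'=0$, this bound holds throughout the quiet segment. It also holds for the first quiet segment and the start of the first stage, because $x_0=0$. Since $X_{k'}\le|x|/r_{k'}$, (17) and (19) give (18) for stage $k'$ with $C_1:=C_2+2C_0+1$. This completes the induction.

*The average error.* By (19) and (16), $\mathrm Ey^2\le C\mu^2t/R^2$ during quiet segments. By (19) and (6), during stage $k$,
$$\mathrm Ey^2\le CR^2\pi_k+L\mu^2s\le CR^2\pi_k.$$
A period has at least $2^KT$ steps and contains stage $k$ exactly $2^{K-k}$ times. Since $2^{-k}\pi_k\le\pi_0$ and $L\le C/\mu$,
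$$R^2\,\mathsf{EMSE}\le C\Big[\mu^2t+(K+1)\frac\kappa\mu\min\Big\{1,\frac1t\Big\}\Big].\tag{20}$$

If $\beta\ge1$, then (15) gives $t\asymp\sqrt\beta$ and $K=0$. The right side of (20) is then at most $C\sqrt{\mu\kappa}=CM$.

If $\beta<1$, then $t\asymp\beta$ and $K\le1+\log_2(1/\beta)$, so the right side is at most $C(\kappa/\mu)\ln(e+1/\beta)$. This is again at most $CM$, because
$$\frac\kappa\mu\ln(e+1/\beta)=\sqrt{\mu\kappa}\,\sqrt\beta\ln(e+1/\beta)\le C\sqrt{\mu\kappa}\le C\mu.$$
We have proved the following.

**Theorem 2.** *For each $\delta>0$ there is a constant $C_\delta$ with the following property. For all $N\ge1$, $\rho\ge0$, and $0<\mu\le2-\delta$, there is a bounded, stationary, zero-mean, uncorrelated signal, depending on $(N,\mu,\rho/\sigma)$, whose shift-structured regressors satisfy* (b)*. For this input, under* (a) *and for every $\boldsymbol w_0$, both $\mathrm E\|\widetilde{\boldsymbol w}_i\|^2$ and $\mathrm E|e_i^{\rm a}|^2$ converge, and*
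$$\mathsf{EMSE}\le C_\delta\,\frac{\sigma^2M}{R^2}.$$

## 4. COMPARISON WITH THE ENERGY CONSERVATION FORMULAS

Let $\mathsf{EMSE}_*$ be the infimum of the EMSE over all inputs allowed by Table 1. For fixed $\mu$, we have $M\asymp\kappa\ln(e+1/\kappa)\asymp R^6p$, with constants depending on $\mu$. Theorems 1 and 2 thus combine as follows.

**Corollary 1.** *If $\mu\le2-\delta$ and $|1-\mu|\ge\delta$, then $\mathsf{EMSE}_*\asymp\sigma^2M/R^2$, with constants depending only on $\delta$. In particular, for $\mu\in(0,2)\setminus\{1\}$ and $\rho\ge\sigma$,*
$$\mathsf{EMSE}_*\asymp\sigma^2\Big(\frac\rho\sigma\Big)^3\exp\Big(-\frac{\rho^2}{2\sigma^2}\Big),\tag{21}$$
*with constants depending only on $\mu$. For $\mu=1$,* (21) *holds if $N=1$. For $\mu=1$ and $N\ge2$, its upper bound holds, and its lower bound holds after division by $1+\ln R$.*

Table 2 displays the three regimes.

**Table 2.** Order of the least EMSE, for $\mu$ bounded away from 1 and 2.

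| Stepsize | Order of $\mathsf{EMSE}_*/\sigma^2$ | Amplitudes that attain it |
|---|---|---|
| $\mu\le\kappa$ | $\mu/R^2$ | constant |
| $\kappa<\mu\le\kappa^{1/3}$ | $\sqrt{\mu p}$ | two levels |
| $\mu>\max\{\kappa,\kappa^{1/3}\}$ | $(R^2p/\mu)\ln(e+\mu^3/\kappa)$ | ruler sequence |

The equation in [1, Theorem 1] for the predicted EMSE $\zeta$ can be rearranged as
$$\zeta=\frac\mu2\,\mathrm E\big[g(G)^2\,\big|\,|G|>\rho\big],\qquad G\sim\mathcal N(0,\xi),\quad\xi:=\sigma^2+\zeta.$$
The equation in [1, Theorem 2] adds a term to the right side, and this term is nonnegative by Jensen's inequality. By (2), the conditional expectation has order $\xi/(1+\rho/\sqrt\xi)^2$. Both formulas therefore give
$$\zeta\ge c\,\mu\sigma^2/R^2.$$
The conditional expectation is also at most $\xi$, because the Gaussian hazard rate is increasing. For $\mu\le1$, the first formula thus has $\xi\le2\sigma^2$ and $\zeta\asymp\mu\sigma^2/R^2$.

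**Remark 1.** For $\mu\le1-\delta$, the first formula is a lower bound for all inputs, up to a constant factor, exactly when $\mu/\kappa$ stays bounded. This includes NLMS and the thresholds $\rho\le2\sigma$ simulated in [1]. For fixed $\mu$ and growing $\rho/\sigma$, both formulas exceed the attainable EMSE by an exponentially large factor.

**Remark 2.** The input of Theorem 2 satisfies the noise and convergence assumptions of [1]. Hence the remaining assumptions of [1], Gaussianity of $e_i^{\rm a}$ and its decoupling from the input norm, cannot both be dropped, even if only the order of magnitude is sought.

**Remark 3.** For small $\kappa$, the least EMSE is not monotone in $\mu$. In units of $\sigma^2/R^2$, it rises to order $\kappa^{2/3}$ at $\mu=\kappa^{1/3}$ and falls to order $\kappa\ln(1/\kappa)$ at $\mu=1/2$.

## 5. CONCLUDING REMARKS

Under the assumptions of Table 1, we have found the least steady-state EMSE of HSPA up to constant factors, for every filter length and threshold and for stepsizes bounded away from 1 and 2. The matching inputs mark a limit of the algorithm and are not models of typical signals: for fixed $\mu$, their dynamic range grows exponentially in $\rho^2/\sigma^2$. For SM-NLMS with two or more taps, we have not determined whether the factor $1+\ln R$ in Theorem 1 can be removed.
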